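# Exact Global Minimization for Three-Phase Mumford-Shah and Four-Phase Chan-Vese Segmentation with Few Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segmentation with a boundary length penalty and a general data term is NP-hard from three phases on. Bae and Tai showed that the four-phase Chan-Vese model, which counts some boundaries twice, is minimized by one graph cut if its data term is submodular.

We show that two discrete models on a planar grid of $N$ pixels can be minimized exactly for arbitrary data terms when the solution has few junctions. These are the three-phase Mumford-Shah model, with every boundary counted once, and the four-phase Chan-Vese model. If some minimizer has at most $k$ junctions, then $O(N)^k$ minimum cuts produce a global minimizer, whatever the number and shape of the regions. One cut suffices for $k=0$. The method applies whenever the boundary weights are distances between points on a circle. For every other metric we prove that the problem with general data is NP-hard even without junctions. Under the Exponential Time Hypothesis, the exponent for the two models cannot be reduced to $o(k)$ on eight-neighbor grids with nonuniform weights. We also solve the four-phase Mumford-Shah model in polynomial time when a minimizer consists of boundedly many non-touching objects on a background.

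## 1 Introduction

The piecewise constant Mumford-Shah model [21] partitions an image by balancing a data term against the length of the boundaries. With two phases and known intensities, its discrete version is a minimum cut problem [17]. With three phases and general data it is already NP-hard, see [6, 14] for general graphs. One then uses either moves such as alpha-expansion [6] or convex relaxations [9, 20]. Neither approach is always exact.

A second line of work changes the length term so that one cut is exact. Ishikawa's construction [18] allows any data term, but the phases must be placed on a line. Bae and Tai [2, 3] treated the four-phase model of Vese and Chan [23]. Their method needs a submodularity condition on the data, and it counts two of the six types of boundary twice. Its three-phase version counts one of the three types twice. When the condition fails, they have a test for optimality and an iteration without a convergence guarantee. They leave more than four phases open.

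In this paper we replace the condition on the data by a condition on the solution, namely that there are few *junctions*, or places where three phases meet. The results are the following.

- For the three-phase Mumford-Shah model and the four-phase Chan-Vese model, $O(N)^k$ cuts give a segmentation at least as good as every segmentation with at most $k$ junctions (Theorem 3). The data term and the nonnegative edge weights are arbitrary. No bound is placed on the number of regions, their nesting or their boundary length.
- The length terms for which this is possible with general data are exactly those given by distances on a circle, unless P = NP (Theorem 6). This excludes four-phase Mumford-Shah, and Chan-Vese with three or more level set functions.
- For eight-neighbor grids with nonuniform weights, the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem 7).
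- The four-phase Mumford-Shah model is nevertheless solved by $N^{O(k)}$ cuts if a minimizer consists of at most $k$ non-touching objects on a background (Theorem 9).

The main idea is that the phases of the two models can be arranged in a cycle. A segmentation then unwinds to a multivalued integer height function whose branch points are junctions. Once the branch points are fixed, the energy is submodular in the height.

The ingredients have a history. Heights with branch points are standard in phase unwrapping [5, 11], where the angles are given and only the heights are sought. They also appear in ground state computations for disordered media with dislocations [24]. Covering spaces have been used for soap films and minimal networks [1, 7], and convex relaxations for cyclic labels were studied in [12]. Our graph is that of [18] with shifted connections between the layers.

Two exact results are close in spirit. Planar multiway cut is polynomial for a fixed number of terminals [14, 19], but it has no data term. The multi-region cuts of [15] have data terms, but cannot express mutual exclusion between three objects. We know of no earlier exact algorithm for general data whose cost is governed by the number of junctions.

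Sections 1.1 and 1.2 fix the models. Section 2 gives the algorithm, and Section 3 states its limits, which are proved in Appendix A. Section 4 treats objects on a background and Section 5 treats unknown intensities.

### 1.1 The models and their length terms

For an image $u^0$, phases $\Omega_0,\dots,\Omega_{n-1}$ and constants $c_i$, consider

$$\sum_i\int_{\Omega_i}|c_i-u^0|^\beta\,dx+\nu\sum_{i<j}d(i,j)\,\mathrm{length}(\partial\Omega_i\cap\partial\Omega_j),\tag{1}$$

where $d$ is a metric on the $n\ge2$ labels. The Mumford-Shah model has $d(i,j)=1$ for $i\ne j$. In the Chan-Vese model the labels are the $2^m$ values of binary level set functions $(\phi^1,\dots,\phi^m)$, and $d$ is the Hamming distance.

We call $d$ *circular* if, for some numbering of the labels, there is a strictly increasing function $\theta$ on $\mathbb Z$ and a number $\Lambda$ such that

$$\theta(j+n)=\theta(j)+\Lambda,\qquad d(a,b)=\min_{z\in\mathbb Z}|\theta(b)-\theta(a)+z\Lambda|.\tag{2}$$

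Thus $d$ is the arc length distance between $n$ points on a circle of length $\Lambda$.

The three-phase Mumford-Shah metric is circular with $\theta(j)=j$ and $\Lambda=3$. Every other metric on three labels is circular too. The four-phase Chan-Vese metric is circular with $\theta(j)=j$ and $\Lambda=4$, in the order $(0,0),(1,0),(1,1),(0,1)$.

### 1.2 The discrete energy and its junctions

Let $\mathcal P$ be an $N_1\times N_2$ grid with $N_1,N_2\geq2$ and $N=N_1N_2$. A *block* is a $2\times2$ square of pixels. Two distinct pixels are *neighbors* if they lie in a common block, and $\mathcal N$ is the set of unordered pairs of neighbors. The energy of a labeling $\ell:\mathcal P\to\{0,\dots,n-1\}$ is

$$E(\ell)=\sum_{p\in\mathcal P}f_p(\ell_p)+\sum_{\{p,q\}\in\mathcal N}w_{pq}\,d(\ell_p,\ell_q).\tag{3}$$

All numbers are nonnegative rationals. The data term of (1) is $f_p(i)=|c_i-u^0_p|^\beta$, but any $f_p$ is allowed.

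The weights are *uniform* if they equal $\nu>0$ on horizontal and vertical pairs and $\nu w$ on diagonal pairs, for a fixed $w\ge0$. These are the discretizations of [2], up to rounding of $w$. A *four-neighbor* energy has zero diagonal weights.

A *junction* of $\ell$ is a block on which $\ell$ takes at least three values. We write $J(\ell)$ for the number of junctions.

## 2 Graph cut minimization for circular length terms

Throughout this section $d$ is circular.

### 2.1 The lifted energy

An *offset* assigns an integer $\xi_{pq}=-\xi_{qp}$ to every ordered pair of neighbors. For a *height function* $h:\mathcal P\to\mathbb Z$, define

$$E^\xi(h)=\sum_pf_p(h_p\bmod n)+\sum_{\{p,q\}\in\mathcal N}w_{pq}\,\big|\theta(h_q+n\xi_{pq})-\theta(h_p)\big|.\tag{4}$$

The last factor equals $|\theta(h_q)-\theta(h_p)+\Lambda\xi_{pq}|$, so it is symmetric in $p$ and $q$. By (2),

$$E(h\bmod n)\le E^\xi(h)\qquad\text{for all }\xi\text{ and }h.\tag{5}$$

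### 2.2 Construction of the graph

Fix $\xi$ and an integer $H\ge1$. The graph has a source $s$, a sink $t$, and vertices $v_{p,j}$ for $p\in\mathcal P$ and $-H<j\le H$. We read $v_{p,j}$ as $s$ if $j\le-H$ and as $t$ if $j>H$. There are two kinds of edges.

- *Data edges.* For $-H\le j\le H$, the edge $(v_{p,j},v_{p,j+1})$ has capacity $f_p(j\bmod n)$. The reverse edge has infinite capacity.
- *Regularization edges.* For each pair $\{p,q\}\in\mathcal N$, taken in one order, and each $j\in\mathbb Z$, join $v_{p,j}$ and $v_{q,j-n\xi_{pq}}$ in both directions with capacity $w_{pq}(\theta(j)-\theta(j-1))$.

Loops are discarded and parallel edges are merged by adding their capacities. This leaves $O(NH)$ vertices and edges.

**Lemma 1.** *A minimum cut on this graph minimizes $E^\xi$ over all $h$ with $|h|\le H$. If $H\ge nN(X+1)$, where $X=\max|\xi_{pq}|$, it minimizes $E^\xi$ over all height functions.*

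*Proof.* A cut has finite cost exactly when there is an $h$ with $|h|\le H$ such that $v_{p,j}$ is on the source side if and only if $j\le h_p$. The data edges at $p$ then contribute $f_p(h_p\bmod n)$.

The regularization edge with index $j$ contributes when exactly one of $j\le h_p$ and $j\le h_q+n\xi_{pq}$ holds. These contributions telescope to the term in (4). Hence the cut costs $E^\xi(h)$.

For the second claim, suppose two consecutive values in the range of $h$ differ by more than $n(X+1)$. Subtract $n$ from all values above this gap. The data term is unchanged, and so are the terms of pairs on one side of the gap. If $p$ is below the gap and $q$ is above it, then $h_q-n+n\xi_{pq}>h_p$, so the term of this pair does not increase.

Each such step lowers $\max h-\min h$, so eventually no such gap is left. After adding a constant multiple of $n$ we have $0\le h\le nN(X+1)$. □

### 2.3 The junctions determine the offset

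For labels $a<b$, let $\delta(a,b)$ be the one of $b-a$ and $b-a-n$ that describes a shorter arc from $a$ to $b$. Ties are broken once and for all. Put $\delta(b,a)=-\delta(a,b)$ and $\delta(a,a)=0$. Then $|\delta|<n$, and

$$\delta(a,b)\equiv b-a,\qquad|\theta(j+\delta(a,b))-\theta(j)|=d(a,b)\quad\text{whenever }j\equiv a\pmod n.\tag{6}$$

A *triangle* is an ordered triple $(p,q,r)$ of distinct pixels in a block. The *circulation* of $\xi$ around it is $\xi_{pq}+\xi_{qr}+\xi_{rp}$. The *comb* is the spanning tree of the grid formed by the bottom row and all columns.

Consider a block with lower pixels $p,q$ and with $p',q'$ above them. Its *basic triangles* are $(p,q,q')$, $(p,q,p')$ and $(p,q',p')$. Suppose $\xi$ vanishes on the comb and $\xi_{pq}$ is known. Then the three circulations determine in turn $\xi_{pq'}$, $\xi_{qp'}$ and $\xi_{p'q'}$. Working upwards through each column of blocks, we obtain:

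(∗) *For any prescribed integer circulations around the basic triangles, there is exactly one offset that has these circulations and vanishes on the comb.*

A *junction list* $\mathcal L$ is a set of blocks together with four labels for each block, one per pixel. Let $\xi^{\mathcal L}$ be the offset given by (∗) for the following circulations. They are zero on unlisted blocks. On a basic triangle of a listed block with labels $a,b,c$, the circulation is the integer

$$\big(\delta(a,b)+\delta(b,c)+\delta(c,a)\big)/n.\tag{7}$$

**Lemma 2.** *Let $\mathcal L$ list the junctions of a labeling $\ell$ with their labels. There is a height function $h$ with $|h|\le n(N_1+N_2)$ such that $h\bmod n=\ell$ and $E^{\xi^{\mathcal L}}(h)=E(\ell)$.*

*Proof.* Put $h=\ell$ at the lower left pixel. Extend $h$ along the comb by $h_q-h_p=\delta(\ell_p,\ell_q)$. Then $h\bmod n=\ell$ and $|h|\le n(N_1+N_2)$. Define $\xi$ on all pairs of neighbors by

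$$h_q+n\xi_{pq}-h_p=\delta(\ell_p,\ell_q).\tag{8}$$

By (6), $\xi$ is an offset and $E^\xi(h)=E(\ell)$. It vanishes on the comb.

Summing (8) around a triangle shows that its circulation is (7), evaluated at the labels of $\ell$. If the block is not a junction, two of these three labels coincide, and (7) vanishes because $\delta$ is antisymmetric. By (∗), $\xi=\xi^{\mathcal L}$. □

**Algorithm 1.** Set $H=n(N_1+N_2)$.

1. For each junction list $\mathcal L$ with at most $k$ blocks, minimize $E^{\xi^{\mathcal L}}$ over $|h|\le H$ by one cut, and record $h\bmod n$.
2. Return a recorded labeling $\hat\ell$ of least energy $E$.

**Theorem 3.** *Let $d$ be circular, and let the data term and the nonnegative weights be arbitrary. Algorithm 1 computes at most $(n^4N)^k$ minimum cuts, on graphs of size $O(nN(N_1+N_2))$. Its output satisfies*

$$E(\hat\ell)\le\min\{E(\ell):J(\ell)\le k\}.$$

*In particular, $\hat\ell$ is a global minimizer of (3) whenever some global minimizer has at most $k$ junctions.*

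*Proof.* There are at most $N-1$ blocks, so there are at most $(1+n^4(N-1))^k\le(n^4N)^k$ lists.

Let $J(\ell)\le k$. Its junction list $\mathcal L$ is among those tried. By Lemmas 1 and 2, the height function $h$ computed for $\mathcal L$ satisfies $E^{\xi^{\mathcal L}}(h)\le E(\ell)$. By (5), $E(h\bmod n)\le E(\ell)$. □

The proof also gives a refinement step for any other method. One cut, with the junction list of the current labeling, never increases the energy. It reaches a global minimum as soon as that list is correct.

Even the case $k=0$ is not covered by the standard linear relaxation. Take three Mumford-Shah phases on a $2\times2$ image with unit four-neighbor weights. Let the pixels, in cyclic order, pay 2 for the labels $0,1,2,2$ respectively, and nothing otherwise. The minimum is 2 and is attained by a constant labeling. The relaxation achieves $3/2$ by giving weight $1/2$ to the two free labels at each pixel.

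### 2.4 Prescribed or approximate junction positions

Here we take the three-phase Mumford-Shah model with four-neighbor weights. Let $\operatorname{curl}\xi(B)$ be the sum of $\xi$ counterclockwise around the four sides of a block $B$.

The *charge* $\mu_\ell(B)$ is one third of the corresponding sum of $\delta(\ell_p,\ell_q)$. It lies in $\{-1,0,1\}$ and vanishes except at junctions. For an integer function $\mu$ on the blocks, put

$$\|\mu\|=\min\Big\{\sum_{\{p,q\}} w_{pq}|\zeta_{pq}|:\ \zeta\text{ an offset with }\operatorname{curl}\zeta=\mu\Big\}.$$

This is the weighted minimal connection [8, 11], the least cost of joining the charges to opposite charges or to the frame of the image.

**Proposition 4.** *For this model the following hold.*

*(a) Given $\mu$, one cut finds a labeling of least energy among those with $\mu_\ell=\mu$, or shows that there is none.*

*(b) Given $\mu$, one cut finds $\hat\ell$ with $E(\hat\ell)\le E(\ell)+3\|\mu-\mu_\ell\|$ for every labeling $\ell$.*

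*(c) For uniform weights and any integer $r\ge1$, at most $(2r^2+1)^k$ cuts find $\hat\ell$ with $E(\hat\ell)\le E(\ell)+3k\nu(N_1+N_2)/r$ whenever $J(\ell)\le k$.*

*Proof.* Diagonal pairs play no role, so we ignore them. Let $\xi$ be the unique offset that vanishes on the comb and has curl $\mu$.

(a) Take $H=3(N_1+N_2)$. Add edges of infinite capacity from $v_{p,j}$ to $v_{q,j-3\xi_{pq}-1}$, for all $j$ and all ordered horizontal and vertical pairs. The finite cuts are now the $h$ with $|h_q+3\xi_{pq}-h_p|\le1$ on all these pairs.

For such an $h$, equation (8) holds with $\ell=h\bmod3$. Hence $\mu_\ell=\mu$ and $E^\xi(h)=E(\ell)$. Conversely, every labeling with charge $\mu$ arises in this way, by the construction in Lemma 2.

(b) Given $\ell$, take $h$ and the offset $\xi'$ from (8), so that $\operatorname{curl}\xi'=\mu_\ell$. Let $\zeta$ attain $\|\mu-\mu_\ell\|$. Then $\xi'+\zeta-\xi$ has zero curl, so it equals $g_q-g_p$ for an integer function $g$. Therefore

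$$E^\xi(h+3g)=E^{\xi'+\zeta}(h)\le E(\ell)+3\|\mu-\mu_\ell\|.$$

Now minimize $E^\xi$ over all heights by Lemma 1, and use (5).

(c) Divide the blocks into at most $r^2$ rectangles, within each of which the coordinates vary by at most $N_1/r$ and $N_2/r$. Choose one block in each rectangle. Moving a unit charge to the chosen block changes $\mu$ by at most $\nu(N_1+N_2)/r$ in the norm above. Apply (b) to every sum of at most $k$ signed unit charges on chosen blocks. □

Part (b) with $\mu=0$ shows that one cut is accurate even with many junctions, provided they form close pairs of opposite charge. In part (c), the number of cuts does not depend on the resolution.

## 3 Analysis of the circularity and junction conditions

We now show that both hypotheses of Theorem 3 are needed. Let $\Gamma_d$ be the graph on the labels in which $a$ and $b$ are adjacent if no third label $c$ satisfies $d(a,c)+d(c,b)=d(a,b)$.

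**Proposition 5.** *The graph $\Gamma_d$ is connected. The metric $d$ is circular if and only if $\Gamma_d$ is a path or a cycle.*

If $\Gamma_d$ is a path, one cut solves every instance [18]. The next two theorems cover the remaining cases. In both, $d$ is fixed and the data term is part of the input.

**Theorem 6.** *If $d$ is not circular, minimizing (3) is NP-hard. This holds even for uniform weights, and even on instances whose minimizers have no junctions.*

This applies to the Mumford-Shah model with $n\ge4$ and to the Chan-Vese model with $m\ge3$.

**Theorem 7.** *Assume the Exponential Time Hypothesis. Consider algorithms that are given $k$ and must minimize (3) whenever all minimizers have at most $k$ junctions. Let $g$ be any computable function.*

*(a) If $\Gamma_d$ is a cycle, no such algorithm runs in time $g(k)N^{o(k)}$, even for weights $w_{pq}\in\{0,1\}$ on the eight-neighbor grid.*

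*(b) For the four-phase Chan-Vese model with uniform weights, no such algorithm runs in time $g(k)N^{o(\sqrt k)}$.*

With four phases, Theorems 6 and 7(b) already hold for color images with the $L^2$ data term. To see this, let the $c_i$ be four alternate corners of the color cube. As $u^0_p$ ranges over a neighborhood of the center, the vector $(|c_i-u^0_p|^2)_i$ takes every sufficiently small value up to an additive constant. It then suffices to scale the data and $\nu$ by a common small factor.

## 4 Minimization for four phases with exact lengths

Let $d$ be any metric on $\{0,1,2,3\}$, for instance the Mumford-Shah metric. A labeling is a *scene* if no block contains two different nonzero labels. Its *background* is the set $\{\ell=0\}$. Its *objects* are the components of $\{\ell\ne0\}$ under horizontal and vertical adjacency. Each object has one label, and it may have any shape and any number of holes.

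If all three object labels occur, the Chan-Vese model counts the boundaries of one of them twice, however the phases are coded. The minimizers in the proof of Theorem 6 are scenes, so scenes with many objects are hard. With few objects, we can cut the background so that the labels become cyclic.

### 4.1 Cutting the background

A *run* is a maximal vertical segment of background pixels. A set of pixels *touches* an object if it contains a neighbor of one of the object's pixels.

**Lemma 8.** *In a scene with at most $k$ objects, there is a union $S$ of at most $3k$ runs with the following property. Each component of $\{\ell=0\}\setminus S$ in the neighbor graph touches objects of at most two labels.*

*Proof.* Let $R$ be the graph whose vertices are the runs, two runs being adjacent if they contain neighboring pixels.

*Removing cycles.* Replace each pixel by a closed unit square, and let $U$ be the union of the background squares. The runs become rectangles. Two of them meet exactly when they are adjacent in $R$, and no three have a common point. By inclusion-exclusion, $U$ has Euler characteristic $|V(R)|-|E(R)|$.

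The set $U$ and the graph $R$ have equally many components. Hence the cycle rank of $R$ equals the number of bounded components of $\mathbb R^2\setminus U$. Each of these contains the interior of an object, so the rank is at most $k$. We can therefore delete at most $k$ runs and obtain a forest. Put these runs in $S$.

*Cutting the forest.* Call a connected set of runs *full* if it touches objects of all three labels. Root each tree. As long as possible, choose a deepest run that forms a full set together with its remaining descendants. Put this run in $S$, and delete it and its descendants from the forest.

Suppose this happens $r$ times. The deleted subtrees are $r$ disjoint full sets. Each component of $R$ outside $S$ is either the subtree of a child of a chosen run, or the final remainder of a tree. By the rule of choice, none of these is full.

*Counting.* It remains to prove $r\le2k$. Take the four-neighbor grid graph. In each block whose background pixels are exactly two diagonal ones, add that diagonal. The resulting graph $\Pi$ is planar.

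Let a background pixel $p$ have a diagonal neighbor $q$. Let $p'$ and $q'$ be the other pixels of their block, in the columns of $p$ and $q$ respectively.

- If $q$ is background, its run is adjacent in $\Pi$ to the run of $p$. The connecting edge is $p'q$ if $p'$ is background, $pq'$ if $q'$ is background, and the added diagonal otherwise.
- If $q$ lies in an object, then $p'$ lies either in the run of $p$ or in that object. In both cases the run and the object are adjacent in $\Pi$.

Thus each full set is connected in $\Pi$ and is adjacent there to three objects. Contracting the $r$ full sets and the objects gives, as a minor, a simple planar bipartite graph with at most $r+k$ vertices and at least $3r$ edges. Euler's formula gives $3r\le2(r+k)$. □

### 4.2 Lifting through a hexagon

Let $\sigma:\mathbb Z\to\{0,1,2,3\}$ have period 6, with

$$(\sigma(0),\dots,\sigma(5))=(1,0,2,0,3,0).$$

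Define $\theta$ by $\theta(0)=0$ and $\theta(j+1)-\theta(j)=d(\sigma(j),\sigma(j+1))$. Fix a set $S\subset\mathcal P$. For heights $h$ on $\mathcal P\setminus S$, let $\ell^h$ equal $\sigma(h)$ outside $S$ and $0$ on $S$. Put

$$\begin{aligned}E_S^\xi(h)={}&\sum_{p\in S}f_p(0)+\sum_{p\notin S}\Big(f_p(\sigma(h_p))+\sum_{q\in S:\,\{p,q\}\in\mathcal N}w_{pq}\,d(\sigma(h_p),0)\Big)\\&+\sum_{\{p,q\}\in\mathcal N,\ p,q\notin S}w_{pq}\,\big|\theta(h_q+6\xi_{pq})-\theta(h_p)\big|.\end{aligned}$$

Up to a constant this has the form (4) with $n=6$, so Lemma 1 applies. The triangle inequality gives

$$E(\ell^h)\le E^\xi_S(h).\tag{9}$$

Equality holds if $|h_q+6\xi_{pq}-h_p|\le1$ for all neighbors $p,q\notin S$.

**Theorem 9.** *Let $k\ge1$. For any metric on four labels, any data term and any nonnegative weights, $N^{O(k)}$ minimum cuts of polynomial size find a labeling at least as good as every scene with at most $k$ objects. It is a global minimizer whenever some global minimizer is such a scene.*

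*Proof.* Try every union $S$ of at most $3k$ vertical segments. Divide $\mathcal P\setminus S$ into rectangles: the maximal groups of consecutive columns that miss $S$, and the maximal vertical segments outside $S$ in the other columns. There are at most $9k+1$ rectangles.

Call two rectangles adjacent if they contain neighboring pixels. If $a$ rectangles end at a column and $b$ begin at the next, they form at most $a+b$ adjacent pairs, since each of the two families consists of separated intervals. Hence there are $O(k)$ adjacent pairs in total.

Try every offset that vanishes within each rectangle and, for each adjacent pair $(Q,Q')$, takes a single value of modulus at most $N+2$ on the pairs from $Q$ to $Q'$. For each choice, minimize $E_S^\xi$ by Lemma 1. Return the best labeling $\ell^h$ found. There are $N^{O(k)}$ choices.

Let $\ell$ be a scene with at most $k$ objects. By (9), it suffices to find a tried pair $(S,\xi)$ and heights $h$ with $E_S^\xi(h)=E(\ell)$.

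Take $S$ from Lemma 8, and define $g:\mathcal P\setminus S\to\mathbb Z/6\mathbb Z$ as follows. Objects with labels $1,2,3$ get the values $0,2,4$. Each component of the remaining background gets an odd value adjacent to the values of all objects that it touches. Such a value exists because the component touches at most two labels.

For neighbors $p,q\notin S$ there is now a unique $\omega_{pq}\in\{-1,0,1\}$ congruent to $g_q-g_p$. On a triangle outside $S$, all background pixels have the same value of $g$, and so do all object pixels. Hence $\omega$ has zero circulation around every such triangle.

In each rectangle, start with $h\equiv g$ and $0\le h\le5$ at a corner, and integrate $\omega$ along the comb of the rectangle. Then $h\equiv g\pmod6$ and $|h|\le N+5$. Define $\xi$ by $h_q+6\xi_{pq}-h_p=\omega_{pq}$. It satisfies $|\xi|\le N+2$ and has zero circulation around triangles. By (∗), it vanishes within each rectangle.

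Any two pairs of neighbors from $Q$ to $Q'$ are connected by a sequence of such pairs, in which each step moves one endpoint vertically by one pixel. Each step closes a triangle whose third side lies within a rectangle, so it leaves $\xi$ unchanged. Thus $\xi$ is one of the offsets tried. Finally $\ell^h=\ell$, and equality holds in (9). □

If the label of the background is unknown, one tries all four.

## 5 Minimization over the constant values

In [2] the constants are found by alternating minimization, and in [4] by a convex relaxation. Under our hypotheses they can be optimized exactly.

**Corollary 10.** *Let $f_p(i)=|c_i-u_p^0|^\beta$, with $\beta\in\{1,2\}$ and gray values $u^0_p\in\{0,\dots,L\}$. Fix $k$ and $d$. Suppose that some minimizer $(c,\ell)$ over both constants and labelings satisfies one of the following:*

- *$d$ is circular and $J(\ell)\le k$;*
- *$n=4$ and $\ell$ is a scene with at most $k$ objects.*

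*Then a global minimizer $(c,\ell)$ can be computed in time polynomial in the input size and $L$.*

*Proof.* For a fixed labeling, an optimal constant of a nonempty phase is a median if $\beta=1$ and the mean if $\beta=2$. In both cases it can be written as $a/b$, with integers $0\le a\le LN$ and $1\le b\le N$. An empty phase can be given the constant 0. Apply Theorem 3 or Theorem 9 to each of these polynomially many vectors $c$, and keep the best result. □

## 6 Conclusions

For general data terms, the graph $\Gamma_d$ divides the discrete multiphase models into three classes. If it is a path, one cut is always exact. If it is a cycle, $O(N)^k$ cuts are exact when a minimizer has at most $k$ junctions. In all other cases the problem is NP-hard without junctions. The three-phase Mumford-Shah model and the four-phase Chan-Vese model belong to the middle class.

The results have limits. The algorithms do not certify that a given $k$ is large enough. Theorem 3 complements the result of [2], which allows any number of junctions when the data term is submodular. The lower bounds use general or color data, and for uniform Chan-Vese weights they leave a gap between the exponents $\sqrt k$ and $k$. We report no numerical experiments. We have also not settled whether four or more Mumford-Shah phases are tractable when a minimizer has boundedly many regions in an arbitrary arrangement.

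## A Proofs of Proposition 5 and Theorems 6 and 7

### A.1 Proof of Proposition 5

If distinct labels $a,b$ are not adjacent in $\Gamma_d$, then $d(a,b)$ is the sum of two smaller distances through a third label. By induction on the distance, $\Gamma_d$ is connected, and $d$ is its shortest path metric for the edge lengths $d(a,b)$.

If $\Gamma_d$ is a cycle, this is (2). If it is a path, close it up with one more arc as long as the whole path.

Conversely, if $d$ is circular, two labels that are not consecutive on the circle have a third label on a shorter arc between them. So all degrees in $\Gamma_d$ are at most two. □

### A.2 Encoding independent sets

The reductions use two freedoms in the data term. First, a pixel can be restricted to a list of labels by giving all other labels a large penalty. Second, if a pixel has two allowed labels, coded by $x_p\in\{0,1\}$, any affine function of $x_p$ can be added to the energy. Adding constants makes the data nonnegative. All numbers used have $O(\log N)$ bits.

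Let $G$ be a graph with vertices $1,\dots,v$. Suppose that binary variables are divided into groups $T_1,\dots,T_v$, with a marked variable $p_u$ in each $T_u$. Consider

$$F(x)=\sum A_{pq}|x_p-x_q|+\sum B_{pq}\,x_px_q-\eta\sum_{u=1}^v x_{p_u},\tag{10}$$

where all coefficients are positive and the following conditions hold.

- Each pair in the first sum lies within a group, and these pairs connect each group.
- Each pair in the second sum joins the groups of two adjacent vertices of $G$, and every edge of $G$ is represented.
- The number $v\eta$ is smaller than every $A_{pq}$ and $B_{pq}$.

If a term in either of the first two sums is nonzero, then $F(x)>0=F(0)$. Otherwise $x$ is constant on each group and selects an independent set $I$, and $F(x)=-\eta|I|$. Thus *the minimizers of (10) correspond exactly to the maximum independent sets of $G$.*

### A.3 Proof of Theorem 6

By Proposition 5, some label $o$ has three distinct neighbors $a_1,a_2,a_3$ in $\Gamma_d$. We take $\nu=1$.

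Maximum independent set is NP-hard for planar graphs $G_0$ of maximum degree three [16]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [22]. Enlarge the drawing by a factor of 20, and regard its grid points as pixels.

Each edge now begins, at one chosen end, with a straight segment of length 20. Call the pixels at distances 5, 10 and 15 along this segment *contacts*. Removing the contacts splits the drawing into pieces. There is one piece for each vertex of $G_0$, which gets the label $a_1$. There are two pieces for each edge, which get $a_2$ and $a_3$.

The pieces and contacts are the vertices and edges of the graph $G$ obtained by subdividing each edge of $G_0$ twice. Each double subdivision raises the independence number by exactly one.

Restrict the pixels of a piece with label $a$ to $\{o,a\}$, where $x_p=1$ means $a$. Restrict a contact between pieces with labels $a$ and $b$ to $\{o,a,b\}$. Fix all other pixels to $o$. Pixels of different pieces are never neighbors, and each contact has exactly two neighbors that are not fixed.

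Let $z$ be a contact with such neighbors $p,q$, in pieces with labels $a,b$. Write

$$\alpha=d(o,a),\qquad\alpha'=d(o,b),\qquad\gamma=d(a,b).$$

Since $oa$ and $ob$ are edges of $\Gamma_d$, we have $\gamma>|\alpha-\alpha'|$.

Choose $f_z$ so that $f_z(c)$ and the terms with the fixed neighbors of $z$ add up to $-2d(o,c)$, apart from a constant. Minimizing over the label of $z$ leaves

$$\Psi=\min_{c\in\{o,a,b\}}\big(d(\ell_p,c)+d(c,\ell_q)-2d(o,c)\big).$$

For $(x_p,x_q)=(0,0),(1,0),(0,1),(1,1)$, its values are $0$, $-\alpha$, $-\alpha'$ and $\gamma-2\max(\alpha,\alpha')$. In the second and third cases the minimum is attained only at $c=a$ and $c=b$ respectively. Hence

$$\Psi=-\alpha x_p-\alpha'x_q+(\gamma-|\alpha-\alpha'|)\,x_px_q.$$

Neighbors within a piece with label $a$ contribute $w_{pq}d(o,a)|x_p-x_q|$. All remaining terms are affine. We can therefore choose the data on the pieces so that the energy becomes (10), up to a constant. A minimizer then gives the independence number of $G$, and so that of $G_0$.

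In a minimizer, at most one of the two pieces at a contact is selected. If one is, the contact has its label. So no block contains two different labels other than $o$, and there is no junction. □

### A.4 Proof of Theorem 7

We use the following result ([10], see also [13, Chapter 14]). Under the Exponential Time Hypothesis, no algorithm with running time $g(r)v^{o(r)}$ decides whether a graph $G$ on $v$ vertices, given with a partition into $r$ cliques, has an independent set of size $r$. Every independent set of such a graph has at most $r$ vertices.

*(a)* Number the labels $0,\dots,n-1$ along the cycle $\Gamma_d$. A pixel has *type* $(a,b)$ if it is restricted to the label $a$ for $x_p=0$ and the label $b$ for $x_p=1$. For pixels $p,q$ of types $(a,b)$ and $(a',b')$, put

$$K=d(a,b')+d(b,a')-d(a,a')-d(b,b').$$

Up to affine terms, $d(\ell_p,\ell_q)$ equals $\frac K2|x_p-x_q|$. Up to other affine terms, it equals $-Kx_px_q$.

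Define types $P_0,\dots,P_{2n-1}$ by

$$P_0=(0,1),\quad P_1=(0,2),\quad P_i=(1,i)\ \ (2\le i<n),\quad P_i=(1,0)\ \ (n\le i<2n).$$

Equal types have $K>0$. Consecutive unequal types share one entry $c$, and their other entries $e,e'$ are adjacent in $\Gamma_d$ and differ from $c$. For them $K=d(c,e)+d(c,e')-d(e,e')>0$. In contrast, the types $(0,1)$ and $(1,0)$ have $K=-2d(0,1)<0$.

On the grid $|i|,|j|\le4n(v+1)$, assign to each vertex $u$ the two diagonals

$$X_u=\{(i,j):j-i=4nu\},\qquad Y_u=\{(i,j):j+i=4nu+2n-1\}.$$

All these sets are disjoint, since $i+j$ is even on every $X_u$ and odd on every $Y_u$. Give the pixels of $X_u$ type $(0,1)$ and those of $Y_u$ type $(1,0)$.

Join $X_u$ to $Y_u$ by the bridge of pixels $(0,4nu+i)$ of type $P_i$, for $0\le i<2n$. The interior pixels of a bridge lie on no diagonal. Let $T_u$ consist of $X_u$, $Y_u$ and their bridge. Fix all other pixels to 0.

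Give weight 1 to consecutive pixels along the diagonals and bridges. For each edge $uu'$ of $G$, also give weight 1 to the vertical pair $(i,j)\in X_u$, $(i,j+1)\in Y_{u'}$, where

$$i=2n(u'-u)+n-1,\qquad j=i+4nu.$$

All other weights are zero. By the signs of $K$, the data can be chosen so that the energy is (10), up to a constant.

In a minimizer, labels other than 0 and 1 occur only on $n-1$ consecutive pixels of each selected bridge. These pixels meet $2n$ blocks. So every minimizer has at most $k=2nr$ junctions. Since $N=O(v^2)$, the claim follows.

*(b)* Take $\nu=1$ and the grid $\{0,\dots,3v+1\}^2$. Let $\phi^1$ be free on the rows $j=3u$ and $\phi^2$ be free on the columns $i=3u$, for $1\le u\le v$. Force them to vanish elsewhere. Let $T_u$ consist of the variables $\phi^1$ in row $3u$ and the variables $\phi^2$ in column $3u$.

The Chan-Vese length term separates over $\phi^1$ and $\phi^2$. It therefore consists of affine terms and of terms $|x_p-x_q|$ along these rows and columns.

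At the pixel $(3u',3u)$ both variables are free, and the data term may be any function of them. Include there the term $|\phi^1-\phi^2|$ if $u=u'$, and the term $\phi^1\phi^2$ if $uu'$ is an edge of $G$. After adjusting the affine terms, the energy is (10), up to a constant.

A block on which $\phi^1$ or $\phi^2$ is constant has at most two phases. So every junction of a minimizer contains the crossing of a selected row with a selected column. There are at most $k=4r^2$ such blocks. Since $N=O(v^2)$, the claim follows. □
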